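\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\ts}{^T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{diag}

\title{A Short Proof of Hallman's Decomposition of the Linear Least-Squares Backward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{quote}
\footnotesize
{\bf Abstract}: Hallman recently used indefinite linear algebra to show that the squared least-squares backward error is a maximum of sums of squared backward errors for pairs of vectors. This paper proves the same theorem directly from the definition, using only the spectral theorem and the singular value decomposition. The maximizers are exhibited as the singular vectors of one explicit matrix. The argument covers all dimensions and ranks at once and involves no limits.
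\end{quote}

\section{Introduction}

Let $X$ be a computed solution of the least-squares problem $\min_X\|AX-B\|_F$, with $A\in\mathbb{R}^{m\times n}$ and $B\in\mathbb{R}^{m\times d}$. For a weight $0<\theta<\infty$, its {\em backward error} is the least value of $\|[E,\theta F]\|_F$ for which $X$ solves the problem with data $A+E$ and $B+F$. By work of Wald\'en, Karlson and Sun \cite{wks,sun}, this number depends only on $A$ and the weighted residual $R_\theta\equiv(B-AX)(\theta^{-2}I+X\ts X)^{-1/2}$. It equals $\mu(A,R_\theta)$, where
\begin{equation}\label{def:mu}
    \mu^2(A,R)\equiv\min_{\Omega} f(\Omega;A,R),\qquad
    f(\Omega;A,R)\equiv\|\Omega A\|_F^2+\|(I-\Omega)R\|_F^2,
\end{equation}
and $\Omega$ ranges over all orthogonal projectors on $\mathbb{R}^m$, that is, all matrices of the form $YY^\dagger$. Following Hallman \cite{hallman}, we take \eqref{def:mu} as the definition of $\mu(A,R)\geq 0$ for any two real matrices with $m$ rows.

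Our subject is the main result of \cite{hallman}, which reduces $\mu$ to its values on pairs of vectors.

\begin{theorem}[Hallman {\cite[Thm.~1]{hallman}}]\label{thm:main}
    For all $A\in\mathbb{R}^{m\times n}$ and $R\in\mathbb{R}^{m\times d}$, with $k\equiv\min(n,d)$,
    \begin{equation}\label{eqn:main}
        \mu(A,R)=\max_{\substack{P\ts P=I_k\\ Q\ts Q=I_k}}\left(\sum_{i=1}^k\mu^2(Ap_i,Rq_i)\right)^{\frac12},
    \end{equation}
    where $p_i$ and $q_i$ are the columns of $P\in\mathbb{R}^{n\times k}$ and $Q\in\mathbb{R}^{d\times k}$.
\end{theorem}

The contribution of this paper is a short proof of Theorem~\ref{thm:main}. It consists of checking that the maximum is attained by the left and right singular vectors of
\begin{equation*}
    K=A\ts M^\dagger R,\qquad\text{where}\quad M=\tfrac12\left(AA\ts+RR\ts+|AA\ts-RR\ts|\right)
\end{equation*}
and $|H|\equiv(H^2)^{1/2}$.

Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:contraction} proves the one lemma we need about $K$. Section~\ref{sec:main} proves the theorem and recovers two further results of \cite{hallman} from the same calculation, and Section~\ref{sec:conclusion} concludes.

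\section{Background}\label{sec:background}

We write $M^\dagger$ for the Moore--Penrose inverse, and $S\preceq T$ when $T-S$ is positive semidefinite. By the spectral theorem, we can split
\begin{equation}\label{eqn:split}
    AA\ts-RR\ts=H_+-H_-,\qquad H_\pm\succeq0,\qquad H_-H_+=0.
\end{equation}
Throughout, $\Pi$ denotes the orthogonal projector onto the range of $H_-$, so that
\begin{equation}\label{eqn:Pi}
    \Pi H_+=0\qquad\text{and}\qquad(I-\Pi)H_-=0.
\end{equation}
Sun \cite[Thm.~4.2]{sun} showed that $\mu^2(A,R)=\|R\|_F^2-\tr H_-$, which is the value of $f$ at $\Pi$. This result motivates the choice of $\Pi$, but our proof does not rely on it. The rest of this section is likewise for comparison and attribution only.

\subsection{The original proof}

The only earlier proof of Theorem~\ref{thm:main} known to us is the one in \cite{hallman}. Its first stage \cite[Lem.~5]{hallman} is the identity
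\begin{equation}\label{eqn:hallman}
    \mu^2(A,R)=\sup_{W\ts JW=-I_d}\left(\|R\|_F^2-\|[A,R]W\|_F^2\right),\qquad J\equiv\Diag(I_n,-I_d).
\end{equation}
For $[A,R]$ of full column rank, this is obtained from Sun's formula, the simultaneous diagonalization of a definite pencil, and the trace minimization theorem of Kova\v{c}-Striko and Veseli\'c \cite{ksv}. A continuity argument handles the remaining cases, in which the supremum may fail to be attained. The second stage applies the hyperbolic CS decomposition \cite{higham} to $W$, uses \eqref{eqn:hallman} again on each resulting pair of vectors, and obtains a maximizer by compactness.

\subsection{Related constructions}

Several of our ingredients have appeared in other settings. When $\|A\|_F^2+\|R\|_F^2=1$, the minimum in \eqref{def:mu} is Helstrom's error probability for distinguishing the weighted quantum states $AA\ts$ and $RR\ts$, and $M$ is the solution of the corresponding dual problem \cite{helstrom,ykl}. The range and norm estimates in Lemma~\ref{lemma:K} are the matrix case of an argument of Douglas \cite{douglas}.

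Finding a contraction with a prescribed block of rows and a prescribed block of columns, which is in effect what Lemma~\ref{lemma:K} does, is the completion problem of Parrott \cite{parrott} and of Davis, Kahan and Weinberger \cite{dkw}; see also \cite{ft}. In Krein space terms, it is the extension problem for dual pairs of subspaces studied by Phillips \cite{phillips}. These existence theorems are not needed here, because a solution can be written down in terms of $M$. Finally, our use of the SVD is the counterpart of Hallman's use of the hyperbolic CS decomposition; see Remark~\ref{remark:comparison}.

\section{An explicit contraction}\label{sec:contraction}

Rearranging \eqref{eqn:split} so that every term is positive semidefinite gives two expressions for one matrix. Define
\begin{equation}\label{def:K}
    M\equiv AA\ts+H_-=RR\ts+H_+,\qquad K\equiv A\ts M^\dagger R\in\mathbb{R}^{n\times d}.
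\end{equation}

\begin{lemma}\label{lemma:K}
    The matrix $K$ satisfies $\|K\|_2\leq1$, and
    \begin{equation}\label{eqn:K}
        \Pi A=\Pi RK\ts,\qquad (I-\Pi)R=(I-\Pi)AK.
    \end{equation}
\end{lemma}

\begin{proof}
    Since $AA\ts\preceq M$ and $RR\ts\preceq M$, every null vector of $M$ is a null vector of $A\ts$ and of $R\ts$. Hence $MM^\dagger A=A$ and $MM^\dagger R=R$, and so
    \begin{align*}
        A-RK\ts&=(M-RR\ts)M^\dagger A=H_+M^\dagger A,\\
        R-AK&=(M-AA\ts)M^\dagger R=H_-M^\dagger R.
    \end{align*}
    Now \eqref{eqn:K} follows from \eqref{eqn:Pi}.

    For the norm, let $N\equiv(M^\dagger)^{1/2}$. Then $(NA)(NA)\ts\preceq NMN\preceq I$, so $\|NA\|_2\leq1$. Likewise $\|NR\|_2\leq1$, and $K=(NA)\ts(NR)$.
\end{proof}

\section{Main results}\label{sec:main}

One direction of Theorem~\ref{thm:main} comes from a chain of two immediate inequalities. The singular vectors of $K$ turn both into equalities.

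\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Right multiplication by a matrix with orthonormal columns cannot increase the Frobenius norm. Thus, for every orthogonal projector $\Omega$ and all feasible $P$ and $Q$,
    \begin{equation}\label{eqn:chain}
    \begin{split}
        f(\Omega;A,R)&\geq f(\Omega;AP,RQ)\\
        &=\sum_{i=1}^kf(\Omega;Ap_i,Rq_i)\geq\sum_{i=1}^k\mu^2(Ap_i,Rq_i).
    \end{split}
    \end{equation}
    Minimizing over $\Omega$ shows that the last sum never exceeds $\mu^2(A,R)$. Since $\mu^2(A,R)\leq f(\Pi;A,R)$, it suffices to find $P$ and $Q$ for which both inequalities in \eqref{eqn:chain} are equalities at $\Omega=\Pi$.

    Take a thin SVD $K=P\Sigma Q\ts$ with $\Sigma=\Diag(\sigma_1,\ldots,\sigma_k)$, keeping any zero singular values. By Lemma~\ref{lemma:K}, we have $0\leq\sigma_i\leq1$ and
    \begin{equation}\label{eqn:svd}
        \Pi A=\Pi RQ\Sigma P\ts,\qquad(I-\Pi)R=(I-\Pi)AP\Sigma Q\ts.
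    \end{equation}
    These expressions end in $P\ts$ and $Q\ts$, so $\|\Pi AP\|_F=\|\Pi A\|_F$ and $\|(I-\Pi)RQ\|_F=\|(I-\Pi)R\|_F$. The first inequality is therefore an equality.

    For the second, fix $i$ and write $a=Ap_i$, $r=Rq_i$ and $\sigma=\sigma_i$. Put $u\equiv(I-\Pi)a$ and $v\equiv\Pi r$. By \eqref{eqn:svd}, $\Pi a=\sigma v$ and $(I-\Pi)r=\sigma u$, that is,
    \begin{equation}\label{eqn:pair}
        a=u+\sigma v,\qquad r=\sigma u+v.
    \end{equation}
    For any orthogonal projector $\Omega$, the cross terms in $\|\Omega a\|_2^2-\|\Omega r\|_2^2$ cancel, leaving
    \begin{equation}\label{eqn:pair_cost}
    \begin{split}
        f(\Omega;a,r)&=\|r\|_2^2+\|\Omega a\|_2^2-\|\Omega r\|_2^2\\
        &=\|r\|_2^2+(1-\sigma^2)\left(\|\Omega u\|_2^2-\|\Omega v\|_2^2\right).
    \end{split}
    \end{equation}
    This is smallest at $\Omega=\Pi$, because $1-\sigma^2\geq0$, $\Pi u=0$ and $\Pi v=v$. Hence $f(\Pi;a,r)=\mu^2(a,r)$, as required.
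\end{proof}

The representation \eqref{eqn:pair} also evaluates the summands. Since $u$ and $v$ are orthogonal, we may set $t\equiv\|u+v\|_2=\|u-v\|_2$, and then
\begin{equation}\label{eqn:values}
    \mu(a,r)=\sigma t,\qquad a\ts r=\sigma t^2,\qquad\|a\pm r\|_2=(1\pm\sigma)t.
\end{equation}

\begin{corollary}[{\cite[Thm.~3]{hallman}}]
    If $a,r\in\mathbb{R}^m$ are not both zero, then
    \begin{equation*}
        \mu(a,r)=\frac{2|a\ts r|}{\|a+r\|_2+\|a-r\|_2}.
    \end{equation*}
\end{corollary}

\begin{proof}
    Apply \eqref{eqn:values} with $n=d=1$. In this case $P$ and $Q$ are signs, which affect neither side of the formula, and $t>0$.
\end{proof}

With one right-hand side, $K$ is a vector, and it solves the linear system that Hallman gives for the optimal direction.

\begin{corollary}[cf.\ {\cite[Thm.~4]{hallman}}]
    Let $R=r\in\mathbb{R}^m$ and suppose that $\mu\equiv\mu(A,r)>0$. Then $K\neq0$, the unit vector $p=K/\|K\|_2$ satisfies $\mu(Ap,r)=\mu$, and
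    \begin{equation*}
        \left(A\ts A+(\|r\|_2^2-\mu^2)I\right)K=A\ts r.
    \end{equation*}
\end{corollary}

\begin{proof}
    Choose the SVD with $Q=1$, so that $K=\sigma p$. The proof of Theorem~\ref{thm:main} and \eqref{eqn:values} give $\mu=\mu(Ap,r)=\sigma t$. Thus $\sigma>0$ and $r\ts AK=\sigma^2t^2=\mu^2$. By \eqref{eqn:K}, the vector $r-AK$ lies in the range of $\Pi$, while $\Pi(A-rK\ts)=0$. Therefore
    \begin{equation*}
        0=(A-rK\ts)\ts(r-AK)=A\ts r-A\ts AK-\|r\|_2^2K+\mu^2K.\qedhere
    \end{equation*}
\end{proof}

\begin{remark}\label{remark:comparison}
    Suppose that $n\geq d$ and $\|K\|_2<1$. Then
    \begin{equation*}
        W\equiv\begin{bmatrix}-K\\ I\end{bmatrix}(I-K\ts K)^{-1/2}
    \end{equation*}
    is feasible in \eqref{eqn:hallman}, and $[A,R]Wq_i=\sqrt{1-\sigma^2}\,v$ in the notation of \eqref{eqn:pair}. Summing \eqref{eqn:pair_cost} over $i$ at $\Omega=\Pi$ shows that $W$ attains the supremum. The $\sigma_i$ are the hyperbolic tangents of the angles in the hyperbolic CS decomposition of $W$.

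    When some $\sigma_i=1$, this $W$ is undefined. That happens for $A=R=[1]$, the example of an unattained supremum in \cite[Ex.~1]{hallman}, where $K=[1]$. Our proof never divides by $1-\sigma^2$, so such cases need no separate treatment.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Hallman's decomposition follows from the identity $AA\ts+H_-=RR\ts+H_+$ and one singular value decomposition. Generalized eigenvalues, indefinite trace minimization, the hyperbolic CS decomposition, and the continuity and compactness arguments can all be dropped. The proof also supplies optimal $P$ and $Q$ for every input, including rank-deficient ones.

The gain is theoretical. Forming $K$ from \eqref{def:K} requires the splitting \eqref{eqn:split}, which already determines $\mu$. By \eqref{eqn:chain}, however, the singular vectors of any approximation to $K$ give a valid lower bound. This may be useful for the problem, raised in \cite{hallman}, of computing such bounds for multiple right-hand sides. We have not investigated their accuracy.

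\section*{Statement on use of LLMs}

The proof and the text were produced by a language model. The attributions in Section~2.2 are from memory and were not checked against the original texts. No proof above depends on them.

\end{document}
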